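\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ipw}{\mathrm{IPW}}

\title{A Short Proof of Consistency for One-Run\\ Evaluation of Membership Inference Attacks}
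\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membership inference attack is often evaluated by training one model on a random half of $n$ records and comparing the mean scores of the two halves. The scores are dependent, since they share a model. The main theorem of Even et al.\ (2026) states that, for stable training algorithms, this difference in means still concentrates around the causal effect of inclusion. Their proof has six concentration steps. We give a proof with one identity and two steps: the difference in means lies between two unbiased sums with a fixed denominator, and these sums have bounded differences once the non-members are averaged out. The rate is the same, with explicit constants and at every confidence level. For randomized training we show that the original statement omits a term due to the seed, and our proof identifies this term. The same two steps give the companion theorem for zero-run evaluation.
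\end{abstract}

\section{Introduction}

A \emph{membership inference attack} (MIA) gives each record a score meant to reveal whether a model was trained on it \citep{shokri}. Measuring an attack on independent trials requires a new model for every trial. The \emph{one-run} protocol \citep{steinke} avoids this cost: it includes each of $n$ records with probability $1/2$ and trains once. In exchange, every included record can influence every score.

\citet{even} treat this protocol as a randomized trial with interference. Their main result (Theorem~5.4 there) compares the difference $\hat\tau$ between the mean scores of members and non-members with the average causal effect $\tau$ of inclusion. It states that, if training is $\alpha$-error stable and $\beta$-uniform training stable, then with probability $1-Ce^{-t}$,
\begin{equation}\label{eq:target}
|\hat\tau-\tau|=\cO\big(\sqrt{t/n}+\alpha\sqrt{nt}+\beta\sqrt{nt}\big).
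\end{equation}

Because $\hat\tau$ divides by random group sizes, their proof freezes the membership vector and later has to undo this conditioning. It uses Hoeffding's inequality for the group sizes and for the non-member scores. It then uses McDiarmid's inequality four times: in the records and in the membership vector, for each of the two groups \citep[Appendix~F]{even}. We remove the random denominators at the outset, and most of these steps disappear.

\textbf{Contributions.}
\begin{enumerate}[itemsep=1pt,topsep=2pt,leftmargin=20pt]
\item \textbf{A short proof.} We derive \eqref{eq:target} from a one-line identity and two bounded-differences computations. The proof never controls the group sizes. It treats both groups together, and the records together with their membership bits. It is given in full in Appendices~\ref{app:identity} and~\ref{app:main}.
\item \textbf{The exact scope of the theorem.} Read literally for randomized algorithms, \eqref{eq:target} is false (Proposition~\ref{prop:counter}). Under the hypotheses used in \citep{even}, we prove it for $\hat\tau-\tau-\Xi$, where $\Xi$ is an explicit seed term that is zero for deterministic training (Theorem~\ref{thm:main}). So \eqref{eq:target} holds precisely when $\Xi$ obeys a bound of the same form.
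\item \textbf{The zero-run theorem.} The two computations also handle inverse probability weighting under distribution shift (Theorem~\ref{thm:zero}).
\end{enumerate}

\section{Background}

Datasets are finite multisets of records from a space $\cX$. A training algorithm $\cA$ turns a dataset into a model $\theta$, possibly using a seed $\xi$ that is independent of the data. We write $\E_\cA$ for the average over the seed alone. All maps are measurable.

\subsection{One-Run Evaluation}

Fix a base dataset $\cD$ and a target distribution $\cP_T$. Draw $X_1,\dots,X_n\sim\cP_T$ and $A_1,\dots,A_n\sim\mathrm{Bernoulli}(1/2)$, all independently, and set
\[
\theta=\cA\big(\cD\cup\{X_i:A_i=1\}\big),\qquad Y_i=s(X_i,\theta).
\]
Here $s$ is any score function with values in $[0,1]$.\footnote{The theorems of \citep{even} concern $Y_i=-\cL(\theta,X_i)$ for a bounded loss $\cL$. Changing the sign of the score changes the sign of every estimator and estimand, so a loss in $[0,1]$ is covered by $s=\cL$. Almost sure boundedness of the $Y_i$ is enough (Remark~\ref{rem:as}).} The population mean score of a model is $R(\theta)=\int s(x,\theta)\,d\cP_T(x)$.

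\textbf{Estimand.} The potential outcome $Y_i(a)$ is the value $Y_i$ would take if $A_i$ were set to $a$ and the other bits, the records and the seed were kept. The average treatment effect is
\[
\tau=\E[Y_i(1)-Y_i(0)],
\]
which by symmetry does not depend on $i$.

\textbf{Estimator.} Let $n_a=\#\{i:A_i=a\}$, and let $\bar Y_a$ be the mean of the $Y_i$ with $A_i=a$. If a group is empty, give its mean any value in $[0,1]$. The difference in means is $\hat\tau=\bar Y_1-\bar Y_0$.

\subsection{Bounded Differences}

We use one outside result, which the original proof uses as well.

\begin{lemma}[\citet{mcdiarmid}]\label{lem:mcd}
Let $U=(U_1,\dots,U_n)$ have independent coordinates. Suppose that changing one argument of $f$ changes its value by at most $d$. Then for every $t>0$, with probability at least $1-2e^{-t}$,
\[
|f(U)-\E f(U)|\le d\sqrt{nt/2}.
\]
\end{lemma}

\section{Removing the Random Denominators}

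Put $\eps_i=2A_i-1$. The Horvitz--Thompson estimator \citep{ht} centered at $c$ is
\[
T_c=\frac2n\sum_{i=1}^n\eps_i(Y_i-c).
\]
It is unbiased for $\tau$ whenever $c$ is a constant. The difference in means belongs to the same family, with a random center.

\begin{proposition}\label{prop:identity}
Let $m=(\bar Y_1+\bar Y_0)/2\in[0,1]$. For every realization of the data,
\[
\hat\tau=T_m=(1-m)\,T_0+m\,T_1 .
\]
\end{proposition}

We will need nothing about the law of $m$, because an interval containing $T_0$ and $T_1$ also contains $\hat\tau$.

\begin{tcolorbox}[colback=gray!5!white,colframe=gray!85!white,top=2pt,bottom=2pt,title=\textbf{Insight \# 1}]
Deviation bounds for the two sums $T_0$ and $T_1$ pass to the difference in means, whatever the interference and however unbalanced the groups turn out to be.
\end{tcolorbox}

\section{Controlling Interference in One-Run}

Call two datasets \emph{adjacent} if one is obtained from the other by replacing, adding or removing a record. The definitions in \citep{even} display only replacement, but the proof there states that all three operations are meant. Proposition~\ref{prop:counter}(b) shows that replacement alone would not suffice.

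\begin{definition}[Error stability]\label{def:error}
$\cA$ is $\alpha$-error stable if $|\E_\cA R(\cA(S))-\E_\cA R(\cA(S'))|\le\alpha$ for all adjacent $S,S'$.
\end{definition}

\begin{definition}[Training stability]\label{def:train}
$\cA$ is $\beta$-training stable if $|\E_\cA s(x,\cA(S))-\E_\cA s(x,\cA(S'))|\le\beta$ for all adjacent $S,S'$ and every record $x$ that belongs to both.
\end{definition}

The uniform training stability of \citep{even} asks for this inequality almost surely in the seed, so it implies Definition~\ref{def:train}. Neither definition limits how much the model varies with the seed. To record that variation, set
\begin{equation}\label{eq:Z}
Z_i=\begin{cases}Y_i&\text{if }A_i=1,\\ R(\theta)&\text{if }A_i=0,\end{cases}
\qquad\qquad
\Xi=\frac2n\sum_{i=1}^n\eps_i\,(Z_i-\E_\cA Z_i).
\end{equation}

\begin{theorem}\label{thm:main}
In the one-run protocol, let $\cA$ be $\alpha$-error stable and $\beta$-training stable. For all $n\ge1$ and $t>0$, with probability at least $1-6e^{-t}$,
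\[
|\hat\tau-\tau-\Xi|\le 3\sqrt{2t/n}+\max(\alpha,\beta)\sqrt{2nt}.
\]
If $\cA$ is deterministic, or more generally if $R(\theta)$ and the member scores do not depend on the seed, then $\Xi=0$ and this is \eqref{eq:target} with $C=6$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. By Proposition~\ref{prop:identity} it is enough to study $T_0$ and $T_1$. The first step replaces $Y_i$ by $Z_i$, which is cheap because the non-members are fresh samples. The second encodes each unit by what the learner receives from it: its record, or a blank. Changing one unit then moves one summand by a constant and each of the others by at most $\max(\alpha,\beta)$.

Neither the seed term nor the convention on adjacency can be dropped.

\begin{proposition}\label{prop:counter}
In each of the following classes there is an algorithm, with a $\{0,1\}$-valued loss that vanishes on the training set, whose loss-based attack satisfies $\Prob(|\hat\tau-\tau|=1/2)\ge1-2^{1-n}$ for all $n\ge2$:
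\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item randomized algorithms with $\alpha=\beta=0$;
\item deterministic algorithms with $\alpha=\beta=0$ for replacements only.
\end{enumerate}
\end{proposition}

Both examples violate \eqref{eq:target} when $t$ is large and fixed and $n\to\infty$. The step of \citep[Appendix~F]{even} that fails in case (a) applies Hoeffding's inequality given the seed, but centers it at a mean taken over the seed.

\begin{remark}[Randomized training]
By the triangle inequality and Theorem~\ref{thm:main}, a class of stable algorithms satisfies \eqref{eq:target} if and only if $|\Xi|$ satisfies a bound of that form. The deterministic case also gives two statements with no seed term. First, the bound always holds for $|\E_\cA\hat\tau-\tau|$: take the dataset $S$ itself as the model and $\E_\cA s(x,\cA(S))$ as the score. Second, if $\cA$ is stable for each fixed seed, conditioning on the seed gives the bound for $|\hat\tau-\E[Y_i(1)-Y_i(0)\mid\xi]|$.
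\end{remark}

\begin{tcolorbox}[colback=gray!5!white,colframe=gray!85!white,top=2pt,bottom=2pt,title=\textbf{Insight \# 2}]
Once non-members are averaged out, the two stability conditions say the same thing: one unit moves the expected score of any other unit by at most $\max(\alpha,\beta)$.
\end{tcolorbox}

\section{Reweighting Non-Members in Zero-Run}

In zero-run evaluation the auditor does not assign membership, and non-members follow a different distribution $\cP_0$. Let $\pi(x)=\Prob(A_i=1\mid X_i=x)$ be the propensity score and let $\hat\pi$ be an estimate of it.

\begin{assumption}\label{hyp:zero}
The pairs $(X_i,A_i)$ are i.i.d., with $\Prob(A_i=1)=p\in(0,1)$. The law of $X_i$ is $\cP_T$ given $A_i=1$ and $\cP_0$ given $A_i=0$. The model and scores are formed as before. The estimate $\hat\pi$ is independent of the data and the seed, and $\pi(X_i),\hat\pi(X_i)\in[0,1-\eta]$ almost surely, for some $\eta>0$.
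\end{assumption}

The estimand is the effect under $\cP_T$, that is, $\tau=\E[Y_i(1)-Y_i(0)\mid A_i=1]$. Write $\omega=\pi/(1-\pi)$, $\hat\omega=\hat\pi/(1-\hat\pi)$ and $\Delta=\int|\hat\omega-\omega|\,d\cP_0$. With $r=p/(1-p)$, $e_i=A_i-r(1-A_i)$ and $Z_i$ as in \eqref{eq:Z}, the weighted estimator and its seed term are
\[
\hat\tau^{\ipw}=\frac1{n_1}\sum_{A_i=1}Y_i-\frac1{n_1}\sum_{A_i=0}\hat\omega(X_i)Y_i,
\qquad
\Xi^{\ipw}=\frac1{n_1}\sum_{i=1}^n e_i\,(Z_i-\E_\cA Z_i).
\]

\begin{theorem}\label{thm:zero}
Under Assumption~\ref{hyp:zero}, let $\cA$ be $\alpha$-error stable and $\beta$-training stable. For $0<t\le np^2/2$, with probability at least $1-6e^{-t}$, we have $n_1>0$ and
\[
|\hat\tau^{\ipw}-\tau-\Xi^{\ipw}|\le\frac2p\Big(\Delta+\frac1\eta\sqrt{2t/n}+\max(1,r)\max(\alpha,\beta)\sqrt{nt/2}\Big).
\]
If $\cA$ is deterministic, then $\Xi^{\ipw}=0$.
\end{theorem}

This is the rate of \citep[Theorem~6.4]{even}. The proof given there works with $p=1/2$ and $t\le n/8$, and uses the bound on $\hat\pi$ at the non-members. We have made these conditions explicit and allowed any $p$. A restriction $t=\cO(n)$ is unavoidable, since $\hat\tau^{\ipw}$ is undefined with probability $(1-p)^n$.

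\section{Related Work}

\textbf{One-run and zero-run evaluation.} The one-run protocol is due to \citet{steinke}. The causal formulation, the use of stability to control interference, and both rates are due to \citet{even}. We know of no proof of their theorems other than theirs. Later papers study privacy lower bounds without retraining \citep{cebere} and the design of canaries with little interference \citep{dagreou}.

\textbf{Stability and concentration.} Applying McDiarmid's inequality to the generalization gap is the method of \citet{be}. \citet{kn} carry it out under error stability \citep{kr} and stability on the shared training points. Our count of one large change and $n-1$ small ones is the one in their Lemma~4.3. Those arguments concern a training set of fixed size, with no random split. Writing an absent record as a blank is a standard device in differential privacy. That the seed needs its own control in high-probability bounds is known from \citet{eep}.

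\textbf{Centered estimators.} The estimators $T_c$ belong to the unbiased class of \citet{am}. \citet{freidling} builds finite-sample intervals from them in the absence of interference, and notes that the ratio form of the H\'ajek estimator (here, $\hat\tau$) makes such intervals harder to obtain. Self-normalization is known to act as a control variate with a data-dependent coefficient \citep{ku,zhao}, and Proposition~\ref{prop:identity} is a two-group instance of that algebra. What we add is to bound the coefficient by its two extreme values, so that the stability argument applies directly.

\textbf{Estimation under interference.} \citet{sah} prove consistency of the Horvitz--Thompson and H\'ajek estimators when the amount of interference is restricted. Central limit theorems under network interference appear in \citep{lw,pw}. In the present setting all pairs of units may interact, and only the strength of the interaction is bounded.

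\section{Conclusion}

One-run consistency reduces to the classical stability argument once the difference in means is placed between two centered sums. The reduction also isolates the seed term $\Xi$, which stability in the data cannot control. Bounding it for a particular randomized optimizer requires information about that optimizer beyond $\alpha$ and $\beta$.

\appendix

\section{Proofs for One-Run Evaluation}

\subsection{Proof of Proposition~\ref{prop:identity}}\label{app:identity}

\begin{proof}
Since $\bar Y_1-m=m-\bar Y_0=\hat\tau/2$,
\[
T_m=\frac2n\big[n_1(\bar Y_1-m)+n_0(m-\bar Y_0)\big]=\frac{n_1+n_0}{n}\,\hat\tau=\hat\tau .
\]
The second equality of the proposition holds because $T_c$ is affine in $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $\gamma=\max(\alpha,\beta)$. Let $W_i=X_i$ if $A_i=1$, and let $W_i=\bot$, a blank symbol, otherwise. The $W_i$ are independent, and $W_i$ determines $\eps_i$. For $w\in(\cX\cup\{\bot\})^n$, let $S(w)=\cD\cup\{w_i:w_i\ne\bot\}$ and
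\[
z_i(w)=\begin{cases}\E_\cA\, s\big(w_i,\cA(S(w))\big)&\text{if }w_i\ne\bot,\\[2pt]
\E_\cA\, R\big(\cA(S(w))\big)&\text{if }w_i=\bot,\end{cases}
\]
so that $z_i(W)=\E_\cA Z_i$. Changing one coordinate of $w$ gives an adjacent dataset. Definitions~\ref{def:error} and~\ref{def:train} therefore say that
\begin{equation}\label{eq:stable}
|z_i(w)-z_i(w')|\le\gamma\quad\text{if $w,w'$ differ only in one coordinate $j\ne i$.}
\end{equation}
Define
\[
N=\frac2n\sum_{i=1}^n\eps_i(Y_i-Z_i),\qquad G_c=\frac2n\sum_{i=1}^n\eps_i\big(z_i(W)-c\big).
\]
Then $T_c=N+\Xi+G_c$, and Proposition~\ref{prop:identity} gives
\begin{equation}\label{eq:decomp}
\hat\tau-\tau-\Xi=N+(1-m)(G_0-\tau)+m\,(G_1-\tau).
\end{equation}

\emph{Step 1: the term $N$.} Condition on $W$ and the seed. This fixes the signs, the model and the member scores, while the non-members remain i.i.d.\ with law $\cP_T$. So the $Y_i$ are conditionally independent, lie in $[0,1]$, and have means $Z_i$. By Lemma~\ref{lem:mcd} with $d=2/n$, with probability at least $1-2e^{-t}$,
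\[
|N|\le\sqrt{2t/n}.
\]

\emph{Step 2: the terms $G_c$, for $c\in\{0,1\}$.} By Step~1, $z_i(W)=\E[Y_i\mid W]$. Also, $A_i$ is a fair bit independent of $(Y_i(0),Y_i(1))$. Hence
\[
\E G_c=\frac2n\sum_{i=1}^n\E[\eps_iY_i]=\frac2n\sum_{i=1}^n\E\big[A_iY_i(1)-(1-A_i)Y_i(0)\big]=\tau .
\]
Now $G_c$ is a function of $W$. If $W_j$ changes, the $j$th summand stays in $[-1,1]$ and so moves by at most $2$. Every other summand moves by at most $\gamma$, by \eqref{eq:stable}. By Lemma~\ref{lem:mcd} with $d=4/n+2\gamma$, with probability at least $1-2e^{-t}$,
\[
|G_c-\tau|\le2\sqrt{2t/n}+\gamma\sqrt{2nt}.
\]

The bounds on $N$, $G_0$ and $G_1$ hold together with probability at least $1-6e^{-t}$. Since $m\in[0,1]$, inserting them in \eqref{eq:decomp} proves the theorem.
\end{proof}

\begin{remark}\label{rem:as}
If we only know that $Y_i\in[0,1]$ almost surely, then $z_i(W)\in[0,1]$ almost surely too. Clipping the functions $z_i$ to $[0,1]$ leaves $z_i(W)$ unchanged almost surely and preserves \eqref{eq:stable}, so the proof applies to the clipped functions. The same is true in Appendix~\ref{app:zero}, where $\cP_T\ll\cP_0$.
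\end{remark}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Let $\cP_T$ be uniform on $[0,1]$ and let $\cD$ be empty. On input $S$ the algorithm returns a pair $(S,b)$ with $b\in\{0,1\}$; such a pair can be coded as one real parameter. The loss at $x$ is $0$ if $x\in S$ and $b$ otherwise. Take $s=1-\cL$, which gives the same $\tau$ as $-\cL$, and the same $\hat\tau$ when both groups are nonempty.

Training losses are always zero, so $\beta=0$, even in the almost sure sense. Moreover $R(S,b)=1-b$. Both groups are nonempty with probability $1-2^{1-n}$, and then $\hat\tau=b$ almost surely. Finally, $\tau$ is the mean of $b$ when record $i$ is left out. It remains to choose $b$ so that $\alpha=0$ and $\tau=1/2$.

For (a), let $b$ be a fair coin. Then $\E_\cA R=1/2$ for every dataset, and $\tau=1/2$. For (b), let $b=|S|\bmod2$. Replacements do not change $b$, and $\tau$ is the probability that a $\mathrm{Binomial}(n-1,1/2)$ variable is odd, which is $1/2$.
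\end{proof}

\section{Proof for Zero-Run Evaluation}\label{app:zero}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Condition on $\hat\pi$, and keep $\gamma$, $W$ and $z_i$ from Appendix~\ref{app:main}. Bayes' rule gives $\omega\,d\cP_0=r\,d\cP_T$. Both $\omega$ and $\hat\omega$ are at most $B=1/\eta-1$ almost everywhere, and hence $r\le B$. Expanding the definitions,
\begin{equation}\label{eq:decomp0}
\frac{n_1}{n}\big(\hat\tau^{\ipw}-\tau-\Xi^{\ipw}\big)
=\underbrace{\frac1n\sum_{A_i=0}\big(rR(\theta)-\hat\omega(X_i)Y_i\big)}_{N'}
+\underbrace{\frac1n\sum_{i=1}^n\big(e_iz_i(W)-\tau A_i\big)}_{G'} .
\end{equation}

\emph{Step 1.} Given $W$ and the seed, the non-members are i.i.d.\ with law $\cP_0$. The summands of $N'$ are then independent and lie in an interval of length $B$. Each has mean $\int(\omega-\hat\omega)(x)\,s(x,\theta)\,d\cP_0(x)$, which is at most $\Delta$ in absolute value. By Lemma~\ref{lem:mcd}, with probability at least $1-2e^{-t}$,
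\[
|N'|\le\Delta+B\sqrt{t/(2n)}.
\]

\emph{Step 2.} The other units are independent of $(X_i,A_i)$, so $\E[z_i(W)\mid A_i=a]=\E[Y_i(a)\mid A_i=1]$ for $a\in\{0,1\}$. For $a=0$, both sides equal the mean of $R$ at the model trained without unit $i$. As $r(1-p)=p$, it follows that $\E G'=0$.

If $W_j$ changes, the $j$th summand of $G'$ moves by at most $r+2$, because $e_jz_j\in[-r,1]$ and $|\tau|\le1$. Every other summand moves by at most $\max(1,r)\gamma$, by \eqref{eq:stable}. By Lemma~\ref{lem:mcd}, with probability at least $1-2e^{-t}$,
\[
|G'|\le(r+2)\sqrt{t/(2n)}+\max(1,r)\,\gamma\sqrt{nt/2}.
\]

Lemma~\ref{lem:mcd} also gives $n_1/n\ge p-\sqrt{t/(2n)}\ge p/2$ with probability at least $1-2e^{-t}$. Insert the three bounds in \eqref{eq:decomp0} and use $B+r+2\le2/\eta$.
\end{proof}

\end{document}
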